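# Accelerated Greedy Randomized Frank–Wolfe Algorithm for Minimization over Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Frank–Wolfe (FW) algorithm accesses a compact convex set in $\mathbb R^n$ of diameter $D$ only through greedy selections, that is, linear optimizations. It uses $O(LD^2/\epsilon)$ of them to minimize a convex function with $L$-Lipschitz gradient to accuracy $\epsilon$. We show that it can be accelerated on every such set. For an objective defined on all of $\mathbb R^n$ and exact oracles, our randomized algorithm returns a feasible $\epsilon$-solution after an expected $\tilde O(\sqrt{nLD^2/\epsilon})$ greedy selections and evaluations of the objective and its gradient. It stores a constant number of vectors and performs $O(n)$ real operations per oracle call. Up to logarithms, the bound improves on FW for all $\epsilon<LD^2/n$, which is where the classical lower bound ends. For $G$-Lipschitz convex objectives the same algorithm uses an expected $\tilde O(\sqrt n\,GD/\epsilon)$ calls, compared with the known $O(G^2D^2/\epsilon^2)$.**

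***Index Terms*—Frank–Wolfe algorithm, greedy selection, Nesterov acceleration, Kaczmarz reflection, oracle complexity.**

## I. Introduction

We study the convex problem

$$f_*=\min_{x\in Q}f(x), \tag{1}$$

where $Q\subset\mathbb R^n$ is nonempty, compact and convex, with Euclidean diameter at most $D>0$. The function $f:\mathbb R^n\to\mathbb R$ is convex and satisfies

$$\|g-g'\|\le G+L\|x-x'\|\quad\text{for all } x,x' \text{ and } g\in\partial f(x),\ g'\in\partial f(x'). \tag{2}$$

The case $G=0$ covers functions with Lipschitz gradient, and $L=0$ covers Lipschitz functions. A *first-order oracle* returns $f(x)$ and a subgradient $g(x)$. The set is known only through a *greedy oracle*

$$v(y)\in\arg\max_{v\in Q}\langle y,v\rangle .$$

Both oracles are exact, and $g(\cdot)$ and $v(\cdot)$ are fixed Borel maps.

For $G=0$, the Frank–Wolfe (FW) algorithm [1] moves its iterate towards $v(-g(x))$ and has error $O(LD^2/k)$ after $k$ steps [2]. Nesterov's scheme has error $O(LD^2/k^2)$, but it projects onto $Q$. The standard obstruction to accelerating FW is the lower bound of order $\min\{n,LD^2/\epsilon\}$ on the number of greedy calls [2], [3]. This bound says nothing about what happens after the first $n$ calls.

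The same question arises for linear systems. For a consistent system $Ax=b$ with unit rows, choosing a row of largest residual is a greedy call on the convex hull of the rows and their negatives. This rule and its randomized variants underlie the greedy Kaczmarz algorithms [4], [5].

Liu, Liu and Zhang [6], whose paper is our starting point, combined greedy row selection with the accelerated Kaczmarz algorithm of Liu and Wright [7]. Their analysis chains estimates in norms that change with the greedy set. We could not justify that step, and we do not use their theorem. Accelerated rates for greedy coordinate descent [8] and matching pursuit [9] have been obtained by driving the momentum with a separately sampled direction. This requires a known sampling distribution in addition to the greedy oracle.

For (1), conditional gradient sliding [10] reduces the number of gradients to $O(\sqrt{LD^2/\epsilon})$, but keeps $O(LD^2/\epsilon)$ greedy calls. For Lipschitz objectives, the algorithm of [11] uses $O(G^2D^2/\epsilon^2)$ calls to each oracle. Faster FW-type rates rely on additional structure, such as a strongly convex objective on a polytope or a strongly convex set [12], [13]; see [14], [15] for recent limitations. Cutting-plane algorithms have a logarithmic dependence on $1/\epsilon$ [16], [17]; see also [18]. However, they maintain matrices with order $n^2$ entries.

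We construct an accelerated greedy randomized Frank–Wolfe (AGFW) algorithm that keeps the $O(n)$ work and storage of FW. Put

$$M=\frac{GD}{\epsilon}+\sqrt{\frac{LD^2}{\epsilon}}. \tag{3}$$

The algorithms in [1], [10], [11] use order $M^2$ greedy calls. AGFW uses $\tilde O(\sqrt n\,M)$ in expectation, where $\tilde O$ omits logarithmic factors. For smooth objectives this corresponds to the rate $\tilde O(nLD^2/k^2)$. To our knowledge, it is the first $k^{-2}$ rate, up to logarithms, on arbitrary compact convex sets with $O(n)$ work per call.

The difficulty is that momentum accumulates the errors made when projections are replaced by a few greedy steps. We avoid approximating projections altogether. Our iteration consists of rotations and randomly timed Kaczmarz reflections, all of which preserve volume. Its total error is a single observable scalar, and volume preservation makes a large value of this scalar exponentially unlikely.

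Section II states the algorithm, and Section III proves its complexity bound. Section IV gives comparisons and applications. Section V lists the limitations and the remaining questions.

## II. The AGFW algorithm

All norms are Euclidean unless indicated otherwise. We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. The support function of $Q$ is $h(y)=\langle y,v(y)\rangle$. Real arithmetic, elementary functions and scalar random draws have unit cost. Integrating (2) along a segment gives, for $g\in\partial f(x)$,

$$f(x')\le f(x)+\langle g,x'-x\rangle+G\|x'-x\|+\tfrac L2\|x'-x\|^2. \tag{4}$$

The algorithm works in stages. A stage receives $x_0\in Q$ with $f(x_0)-f_*\le\Delta$ and halves this bound. Let

$$m=\left\lceil GD/\Delta+\sqrt{LD^2/\Delta}\,\right\rceil .$$

Replace $Q$ by $(Q-x_0)/D$ and $f(x)$ by $f(x_0+Dx)/(m\Delta)$. The normalized problem satisfies

$$0\in Q,\qquad \operatorname{diam}Q\le1,\qquad G=1,\qquad L=m,\qquad f(0)-f_*\le1/m. \tag{5}$$

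For this problem set

$$g_0=g(0),\qquad h_0=h(-g_0),\qquad \varphi(x)=f(x)-f(0)-\langle g_0,x\rangle\ge0 .$$

Up to an additive constant, (1) is then the saddle problem $\min_w\sup_p\{\varphi(w)+\langle p,w\rangle-h(p-g_0)\}$.

The state at time $t\ge m$ is $\xi=(s,y,z)\in\mathbb R^{4n+1}$, where $z=(w,p,\tau)$, $s,y,w,p\in\mathbb R^n$ and $\tau\in\mathbb R$. During a *flight* it follows

$$\dot s=w,\qquad \dot y=p-g_0,\qquad \dot w=-p,\qquad \dot p=w,\qquad \dot\tau=-1. \tag{6}$$

No numerical integration is needed. A flight of duration $\theta$ gives

$$w'=w\cos\theta-p\sin\theta,\qquad p'=w\sin\theta+p\cos\theta,\qquad \tau'=\tau-\theta,$$

$$s'=s+p'-p,\qquad y'=y+w-w'-\theta g_0 .$$

The oracles are called at $x=s/t$ and at $y$. Their answers define an affine function of $z$ and its gradient:

$$\begin{aligned}\ell_t(z)&=\varphi(x)+\langle g(x)-g_0,w-x\rangle+\langle v(y),p-g_0\rangle-h_0-\tau,\\ a&=\big(g(x)-g_0,\ v(y),\ -1\big).\end{aligned} \tag{7}$$

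Write $u(t)=\ell_t(z(t))$ for the current residual. At rate $\beta u(t)_+$, with $\beta$ specified below, the algorithm performs the *reflection*

$$z\leftarrow z-\lambda a,\qquad \lambda=2u/\|a\|^2. \tag{8}$$

This is a Kaczmarz step for the equation $\ell_t(z)=0$ with relaxation parameter two. We also monitor

$$V(t)=t\varphi(s/t)+h(y)-\int_m^t(h_0+\tau(r))\,dr,\qquad W(t)=V(t)-V(m).$$

The integral is easy to maintain because $\tau$ is piecewise linear.

**Algorithm 1** One pass

**Require:** a problem satisfying (5).
**Ensure:** a point $\hat x\in Q$, or failure.

1. Set $T=200m$, $N=\lceil4\sqrt{n\ln(20T)}\rceil$, $\beta=N^2$ and $t_j=m+j/N$.
2. Set $t=m$, $\hat x=0$ and $\omega=m$. Draw $\xi$ uniformly from the unit ball $\mathbb B\subset\mathbb R^{4n+1}$.
3. **for** $j=0,1,\dots,(T-m)N-1$ **do**
4. &emsp; Along the current flight, find the first point before $t_{j+1}$ of a Poisson process with intensity $\rho(t)=\beta\big(u(t)+700(t-t_j)\big)_+$.
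5. &emsp; If there is such a point, fly to it. With probability $\beta u_+/\rho$, perform (8) and set $\omega\leftarrow\omega+\lambda$ and then $\hat x\leftarrow\hat x+\frac\lambda\omega(v(y)-\hat x)$. In either case, return to step 4.
6. &emsp; If there is no such point, fly to $t_{j+1}$. If $W(t_{j+1})>1$, **return** failure.
7. **end for**
8. **return** $\hat x$.

We call $[t_j,t_{j+1}]$ a *block*, and the points found in step 4 *candidates*. The update of $\hat x$ is an FW step, so $\hat x$ remains in $Q$.

We will show that $\rho$ is nondecreasing along each flight in a block. Step 4 on an interval $[r,r']$ can therefore be implemented by the following *search*. Start with $\delta=r'-r$, and repeat while $r<r'$:

- If $\delta\rho(r+\delta)>1$, halve $\delta$.
- Otherwise, examine in increasing order the points $t$ of a Poisson process of rate $1/\delta$ on the window $[r,r+\delta]$, returning $t$ with probability $\delta\rho(t)$. If none is returned, set $r\leftarrow r+\delta$.

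**Algorithm 2** AGFW Algorithm

**Require:** the two oracles, $G$, $L$, $D$ and $\epsilon$.
**Ensure:** a point $x_0\in Q$ with $f(x_0)-f_*\le\epsilon$.

1. Set $x'=v(0)$, $x_0=v(-g(x'))$ and $\Delta=GD+LD^2$.
2. **while** $\Delta>\epsilon$ **do**
3. &emsp; Normalize as in (5), and repeat Algorithm 1 independently until it returns a point $\hat x$.
4. &emsp; Set $x_0\leftarrow x_0+D\hat x$ and $\Delta\leftarrow\Delta/2$.
5. **end while**

## III. Convergence analysis

**Theorem 1.** *Let $Q$, $f$ and the oracles satisfy the assumptions of Section I. Let $0<\epsilon<GD+LD^2$, and define $M$ by (3). The AGFW algorithm terminates with probability one. Its output is a convex combination of answers of the greedy oracle and has objective value at most $f_*+\epsilon$. The expected number of reflections is $O(M\sqrt{n\ln(2M)})$, and the expected number of calls to the two oracles is*

$$O\big(\sqrt n\,M\ln^{3/2}(2nM)\big).$$

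*The algorithm performs $O(n)$ other operations per call and stores $O(n)$ real numbers. All implied constants are absolute.*

Several ingredients come from earlier work. Reflection at a rate proportional to the positive part of a derivative is the mechanism of the bouncy particle sampler [19], [20]. That mechanism has been combined with circular motion [21] and used for simulated annealing [22]. Averaged Kaczmarz reflections appear in [23], and subgradients evaluated at a running average appear in [24]. Lemma 4 uses the time-reversal argument of Crooks' fluctuation theorem [25]. Lu and Luo [26] also count reflections by applying the Cauchy–Schwarz inequality to their rate. Steps 4 and 5 use Poisson thinning [27].

Until the proof of Theorem 1, we assume (5). Fix a minimizer $x_*$ of (1). By optimality, there is $g_*\in\partial f(x_*)$ with

$$\langle g_*,v-x_*\rangle\ge0\quad\text{for all }v\in Q. \tag{9}$$

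In particular, $h(-g_*)=-\langle g_*,x_*\rangle$. Define

$$B(x)=f(x)-f_*-\langle g_*,x-x_*\rangle,$$

$$p_*=g_0-g_*,\qquad \tau_*=\varphi(x_*)+h(-g_*)-h_0,\qquad z_*=(x_*,p_*,\tau_*),$$

and the energy

$$\mathcal E(t)=\tfrac12\|z-z_*\|^2+tB(s/t)+\big(h(y)-\langle y,x_*\rangle\big).$$

Each of its three terms is nonnegative.

**Lemma 1.** *For all $x,x'\in\mathbb R^n$,*

$$\|g(x)-g_*\|\le mB(x)+\tfrac32, \tag{10}$$

$$B(x')\le B(x)+\big(mB(x)+\tfrac52\big)\|x'-x\|+\tfrac m2\|x'-x\|^2. \tag{11}$$

*Moreover, $\|p_*\|\le5/2$, $\|z_*\|\le3.68$ and $\mathcal E(m)\le17$.*

*Proof:* By (4) and (5),

$$0\le B(x')\le B(x)+\langle g(x)-g_*,x'-x\rangle+\|x'-x\|+\tfrac m2\|x'-x\|^2 .$$

Taking $x'-x$ of length $1/m$ in the direction of $g_*-g(x)$ gives (10). Substituting (10) back gives (11).

The nonnegative numbers $B(0)$ and $\langle g_*,-x_*\rangle$ have sum $f(0)-f_*$. Hence

$$B(0)\le1/m,\qquad \langle g_*,-x_*\rangle\le1/m, \tag{12}$$

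and (10) yields $\|p_*\|\le5/2$. Since $\varphi\ge0$ and $h$ is 1-Lipschitz, $\tau_*\ge-5/2$. The inequalities $\varphi(x_*)\le\langle g_*-g_0,x_*\rangle$ and $h_0\ge-\langle g_0,x_*\rangle$ give $\tau_*\le0$. Thus $\|z_*\|^2\le13.5<3.68^2$.

At time $m$, the vectors $s,y,z$ have norm at most one. The three terms of $\mathcal E(m)$ are therefore at most $11$, $5$ and $1$, where the second bound follows from (11) and (12). ∎

**Lemma 2.** *Suppose that $\sup\|a\|\cdot\sup\|\dot z\|\le\kappa$ on a flight. Then $u(t)+\kappa t$ is nondecreasing on that flight. Furthermore, every trajectory with finitely many reflections satisfies*

$$W(t)=\int_m^t u(r)\,dr. \tag{13}$$

*Proof:* Take two times $t,t'$ on the flight, in either order. Let $x,y$ refer to time $t$, and let $s',y'$ refer to time $t'$. Convexity gives

$$t'\varphi(s'/t')\ge t'\varphi(x)+\langle g(x)-g_0,s'-t'x\rangle,\qquad h(y')\ge h(y)+\langle v(y),y'-y\rangle .$$

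By (6), $s'-t'x=\int_t^{t'}(w(r)-x)\,dr$ and $y'-y=\int_t^{t'}(p(r)-g_0)\,dr$. Therefore

$$V(t')-V(t)\ge\int_t^{t'}\ell_t(z(r))\,dr\ge u(t)(t'-t)-\tfrac\kappa2(t'-t)^2 .$$

So $u(t)+\kappa t$ is a subgradient of $V(t)+\kappa t^2/2$ at every $t$. It follows that $u(t)+\kappa t$ is nondecreasing and that $V(t')-V(t)=\int_t^{t'}u$.

Subgradients of $f$ are locally bounded, so a finite $\kappa$ exists on every bounded flight. Reflections do not change $V$, and (13) follows. ∎

**Lemma 3.** *A reflection does not increase $\|z-z_*\|$. During a flight, this distance changes at speed at most $3$. If the reflections up to time $t$ are finitely many and use multipliers $\lambda_k$ and greedy answers $v_k$, then*

$$\mathcal E(t)+\sum_k\lambda_k\langle g_*,v_k-x_*\rangle\le17+W(t). \tag{14}$$

*Proof:* By (7), convexity of $\varphi$ and (9),

$$\ell_t(z_*)\le-\langle g_*,v(y)-x_*\rangle\le0. \tag{15}$$

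A reflection has $\lambda>0$ and changes $\frac12\|z-z_*\|^2$ by

$$-\lambda\big(u-\ell_t(z_*)\big)+\tfrac12\lambda^2\|a\|^2=\lambda\,\ell_t(z_*). \tag{16}$$

It leaves the other terms of $\mathcal E$ unchanged. During a flight,

$$\frac d{dt}\tfrac12\|z-z_*\|^2=\langle x_*,p\rangle-\langle p_*,w\rangle-\tau+\tau_*=\big\langle z-z_*,(-p_*,x_*,-1)\big\rangle. \tag{17}$$

The vector $(-p_*,x_*,-1)$ has norm less than $3$. This proves the first two assertions.

We have $B(x)=\varphi(x)-\varphi(x_*)+\langle p_*,x-x_*\rangle$. By Lemma 2, the sum of the last two terms of $\mathcal E$ is absolutely continuous, with derivative

$$u+h_0+\tau-\varphi(x_*)+\langle p_*,w-x_*\rangle-\langle p-g_0,x_*\rangle$$

almost everywhere. Adding (17) gives

$$\dot{\mathcal E}=u+h(-g_*)+\langle g_*,x_*\rangle=u$$

during flights. Now integrate, add the jumps (16), and apply (13), (15) and Lemma 1. ∎

It remains to control $W$. The next lemma does this over the whole time interval at once, without any mixing assumption.

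**Lemma 4.** *Start uniformly in $\mathbb B$, follow (6), and reflect at rate $\beta u_+$, ignoring the failure tests. Fix $t>m$ and a Borel set $\Omega\subset\mathbb R^{4n+1}$. Let $\mathcal A$ be the event that finitely many reflections occur up to time $t$ and $\xi(t)\in\Omega$. Then*

$$\mathbb E\big[e^{\beta W(t)}\mathbf 1_{\mathcal A}\big]\le\frac{\operatorname{vol}\Omega}{\operatorname{vol}\mathbb B}.$$

*Proof:* Fix a list $\mathbf r=(r_1,\dots,r_k)$ with $m<r_1<\dots<r_k<t$. Let $\Psi_{\mathbf r}$ map the initial state to the state at time $t$ when (8) is applied exactly at these times, whatever the sign of $u$.

The affine vector field (6) has zero divergence. For fixed time, $s$ and $y$, the map (8) is an isometric involution of $z$. Hence $\Psi_{\mathbf r}$ is a Borel bijection that preserves Lebesgue measure.

Given the initial state $\xi$, the density of having exactly the reflection times $\mathbf r$ is

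$$\pi_{\mathbf r}(\xi)=\exp\Big(-\beta\int_m^tu_+\Big)\prod_{i=1}^k\beta\,u(r_i-)_+ .$$

Each reflection changes the sign of $u$. Thus, by (13) and with $\xi'=\Psi_{\mathbf r}(\xi)$,

$$e^{\beta W(t)}\pi_{\mathbf r}(\xi)=\exp\Big(-\beta\int_m^tu_-\Big)\prod_{i=1}^k\beta\,u(r_i+)_-=:\pi'_{\mathbf r}(\xi').$$

Consider the process that starts from $\xi'$ at time $t$, follows (6) backwards, and applies (8) at rate $\beta u_-$. Its density of having exactly the reflection times $\mathbf r$ is $\pi'_{\mathbf r}(\xi')$. Consequently $\sum_{k\ge0}\int\pi'_{\mathbf r}(\xi')\,d\mathbf r\le1$ for every $\xi'$.

Changing variables for each $\mathbf r$ and using Tonelli's theorem, we obtain

$$\mathbb E\big[e^{\beta W(t)}\mathbf 1_{\mathcal A}\big]\le\frac1{\operatorname{vol}\mathbb B}\int_\Omega\sum_{k\ge0}\int\pi'_{\mathbf r}(\xi')\,d\mathbf r\,d\xi'\le\frac{\operatorname{vol}\Omega}{\operatorname{vol}\mathbb B}.\qquad∎$$

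**Lemma 5.** *Let $\rho\ge0$ be nondecreasing on $[r,r']$, with $(r'-r)\rho\le C$ for some $C\ge2$. The search of Section II samples the first Poisson point exactly, or correctly reports that there is none. It uses $O(\ln C)$ evaluations of $\rho$ in expectation.*

*Proof:* The remaining length is always a multiple of $\delta$. Monotonicity gives $\delta\rho\le1$ on every window that is used, so the thinning is exact. There are at most $\lceil\log_2C\rceil$ halvings, and the initial value of $\delta$ is used for at most one window.

Suppose that a value $\delta$ arises by halving at position $r_0$. Then $\rho>1/(2\delta)$ from $r_0+2\delta$ onwards. After the first two windows of this length, each further one ends the search with probability at least $1-e^{-1/2}>1/3$. So the expected number of windows of this length is at most five. Each costs at most two evaluations in expectation. ∎

**Proposition 1.** *Under (5), Algorithm 1 has the following properties.*

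*(i) In every block that it enters, including the flights inspected by the search, $\|z\|\le13$, $\|a\|\le50$ and $u\le450$. The intensity $\rho$ is nondecreasing along each such flight.*

*(ii) It fails with probability at most $1/2$.*

*(iii) If it returns $\hat x$, then $f(\hat x)-f_*\le1/(2m)$.*

*(iv) In expectation it makes at most $50NT$ reflections and $O(NT\ln N)$ oracle calls.*

*Proof:* (i) We use induction on $j$. If block $j$ is entered, then $W(t_j)\le1$. By (9) and (14), $\mathcal E(t_j)\le18$. So $\|z-z_*\|\le6$ and $mB(x)\le18$ at time $t_j$.

The block has length at most one. Along any continuation in the block with finitely many reflections, Lemma 3 gives $\|z-z_*\|\le9$, and hence $\|z\|\le13$. Since this bound also held in the earlier blocks,

$$\|s\|\le13t,\qquad \|y+(t-m)g_0\|\le13t. \tag{18}$$

It follows that $\|\dot x\|=\|w-x\|/t\le26/m$. Comparing $g(x(t))$ successively with $g(x(t_j))$, $g_*$ and $g_0$, we obtain from (5) and Lemma 1

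$$\|g(x(t))-g_0\|\le(1+26)+\big(18+\tfrac32\big)+\tfrac52=49 .$$

Thus $\|a\|\le50$, and (15) gives $u\le\|a\|\,\|z-z_*\|\le450$. Also $\|\dot z\|\le14$, so Lemma 2 applies with $\kappa=700$ and shows that $\rho$ is nondecreasing. Finally, $\rho\le1150\beta$, so the block contains finitely many candidates almost surely.

(ii) If block $j$ is entered, then (i) and (18) place $\xi(t_{j+1})$ in a fixed ball of radius $20T$. By Lemma 4 and Markov's inequality, the probability of failing at the end of this block is at most $e^{-N^2}(20T)^{4n+1}$.

There are at most $NT$ blocks. Since $N\le e^{N^2/2}$ and $N^2\ge16n\ln(20T)$, the total failure probability is at most

$$Te^{-N^2/2}(20T)^{4n+1}\le T(20T)^{1-4n}<\tfrac12 .$$

(iii) At the end of a successful pass,

$$\omega=m+\sum_k\lambda_k,\qquad \omega\hat x=\sum_k\lambda_kv_k,$$

and the right side of (14) is at most $18$. Both $z(m)$ and $z(T)$ are within distance $6$ of $z_*$, so $\|z(T)-z(m)\|\le12$. Equations (6) and (8) give

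$$\tau(T)-\tau(m)=\omega-T,\qquad p(T)-p(m)=s(T)-s(m)-\omega\hat x .$$

Hence $\omega\ge T-12$. Since $\|\hat x\|\le1$ and $\|s(m)\|\le1$,

$$T\|\hat x-x(T)\|\le|\tau(T)-\tau(m)|+\|p(T)-p(m)\|+1\le12\sqrt2+1<18 .$$

We also have $B(x(T))\le18/T$ and $m/T=1/200$. Therefore (11) yields

$$TB(\hat x)\le18+18\left(\frac{18}{200}+\frac52\right)+\frac{162}{200}<66 .$$

By (12), (14) and $T\ge200$,

$$\langle g_*,\hat x-x_*\rangle=\frac{m\langle g_*,-x_*\rangle+\sum_k\lambda_k\langle g_*,v_k-x_*\rangle}{\omega}\le\frac{19}{T-12}\le\frac{21}T .$$

Adding the two estimates gives $f(\hat x)-f_*\le87/T<1/(2m)$.

(iv) Let $\zeta\le T$ be the time at which the pass stops, successfully or not. Let $R$ be its number of reflections, and let $u_k$ be the residual just before reflection $k$. By (i),

$$\sum_k\lambda_k=\tau(\zeta)-\tau(m)+\zeta-m\le2T,\qquad \sum_ku_k=\tfrac12\sum_k\lambda_k\|a_k\|^2\le2500T .$$

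Reflections have the bounded intensity $\beta u_+$, so

$$\mathbb ER=\beta\,\mathbb E\int_m^\zeta u_+\,dt,\qquad \mathbb E\sum_ku_k=\beta\,\mathbb E\int_m^\zeta u_+^2\,dt .$$

The Cauchy–Schwarz inequality now gives $\mathbb ER\le\sqrt{\beta T\cdot2500T}=50NT$.

Rejected candidates have intensity $\rho-\beta u_+\le700\beta/N=700N$. There is one search per candidate and one more per block. The expected number of searches is thus at most $751NT$. By Lemma 5 with $C=1150N$, each has conditional expected cost $O(\ln N)$. The failure tests add $O(NT)$ calls. ∎

*Proof of Theorem 1:* The initial point minimizes $\langle g(x'),\cdot\rangle$ on $Q$. By (4) and convexity,

$$f(x_0)\le f(x')+\langle g(x'),x_*-x'\rangle+GD+LD^2\le f_*+GD+LD^2 .$$

Proposition 1(iii) preserves the inequality $f(x_0)-f_*\le\Delta$ from stage to stage. Each new $x_0$ is a convex combination of the previous one and answers of the greedy oracle. By Proposition 1(ii), every stage ends almost surely, and its expected cost is at most twice that of one pass.

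The quantity $GD/\Delta+\sqrt{LD^2/\Delta}$ is at least one in the first stage. It grows by a factor of at least $\sqrt2$ per stage and is less than $M$ in the last. The integers $m$ used in all stages therefore sum to at most $7M$. In every stage, $T=200m$ and $N=O(\sqrt{n\ln(2M)})$. Summing Proposition 1(iv) proves the two expected bounds.

Flights, evaluations of (7), reflections and initial draws each take $O(n)$ operations and a constant number of vectors. ∎

## IV. Comparisons and Applications

### A. Comparison with earlier algorithms

Table I lists algorithms that work on arbitrary compact convex sets with $O(n)$ operations per oracle call.

TABLE I: Oracle calls, without constants and logarithms.

| Algorithm | Objective | Greedy calls | First-order calls |
|---|---|---|---|
| FW [1], [2] | smooth | $M^2$ | $M^2$ |
| Sliding [10] | smooth | $M^2$ | $M$ |
| Nonsmooth FW [11] | Lipschitz | $M^2$ | $M^2$ |
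| AGFW (expected) | condition (2) | $\sqrt n\,M$ | $\sqrt n\,M$ |

Outside the oracles, AGFW performs an expected $\tilde O(n^{3/2}M)$ operations. For $n^{1/2}\ll M\ll n^{3/2}$, this is below both $nM^2$ and the cubic bounds of cutting-plane algorithms [16], [17]. For example, a smooth problem with $\epsilon=LD^2/n^2$ takes $\tilde O(n^{5/2})$ such operations in place of order $n^3$.

The power of $n$ in the bound $\tilde O(\sqrt n\,M)$ cannot be lowered for algorithms that return convex combinations of greedy answers. This follows from the example in [2], [3]. Take $f(x)=\frac12\|x\|^2$ on the standard simplex, with an oracle that returns vertices. Any combination of at most $n/2$ vertices has error at least $1/(2n)$. Accuracy $1/(4n)$ therefore requires more than $n/2$ calls, whereas $M=\sqrt{8n}$.

### B. Linear images and games

Consider $\min_{X\in\mathcal X}f(AX)$, where $\mathcal X$ is compact and convex, $A$ is a linear map into $\mathbb R^n$, and $f$ satisfies (2). A greedy call on $\mathcal X$ in direction $A^Ty$ is a greedy call on $Q=A\mathcal X$. The convex combination produced by AGFW lifts to $\mathcal X$, so only the dimension of the image enters Theorem 1. For example, a smooth function of $n$ linear measurements of a positive semidefinite matrix of unit trace can be minimized with an expected $\tilde O(\sqrt{nLD^2/\epsilon})$ exact extreme eigenvectors. Here $D$ bounds the diameter of the image.

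Next consider the game $\min_{x\in Q}\max_{q\in Q'}\langle Ax,q\rangle$, where $Q'$ is compact and convex with diameter $D'$. A best response of the second player is a first-order oracle for $f(x)=\max_{q\in Q'}\langle Ax,q\rangle$. This function satisfies (2) with $L=0$ and $G=\|A\|D'$. Hence an expected $\tilde O(\sqrt n\,\|A\|DD'/\epsilon)$ best responses give an $\epsilon$-optimal strategy for the first player, without projections onto either set. The second player is treated symmetrically.

### C. Matching pursuit and greedy row selection

Let $\mathcal D\subset\mathbb R^n$ be a compact symmetric set of unit vectors, and suppose that

$$\sigma=\min_{\|y\|=1}\max_{d\in\mathcal D}\langle d,y\rangle>0$$

is known. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\chi=L/(\mu\sigma^2)$. Matching pursuit halves the unconstrained objective error in $O(\chi)$ greedy selections [9].

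If this error is at most $\Delta$ at $x_0$, then the minimizer lies in

$$Q=x_0+\sigma^{-1}\sqrt{2\Delta/\mu}\;\operatorname{conv}\mathcal D .$$

One stage of AGFW on this set has $m=\lceil\sqrt{8\chi}\rceil$. It halves $\Delta$ with an expected $\tilde O(\sqrt{n\chi})$ greedy selections. It needs no sampling distribution on $\mathcal D$, which may be infinite.

For the consistent full-column-rank systems with unit rows considered in [6], let $\mathcal D$ consist of the signed rows of $A$. Take $f(x)=\|Ax-b\|_\infty$, whose subgradient oracle returns a signed row of largest residual. Let $Q$ be the ball about $x_0$ of radius $f(x_0)/\sigma$. Then $G=2$, $L=0$ and $m=\lceil4/\sigma\rceil$. One stage halves the largest residual with an expected $\tilde O(\sqrt n/\sigma)$ row selections. The bound for halving the error of the greedy Kaczmarz algorithm is $O(\sigma^{-2})$ [5].

## V. Conclusion

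For convex objectives on $\mathbb R^n$ satisfying (2), greedy selection can be accelerated on every compact convex set while keeping linear work per call. The number of greedy calls falls from order $M^2$ to an expected $\tilde O(\sqrt n\,M)$. This is an improvement once $M$ exceeds $\sqrt n$ by a logarithmic factor.

The result assumes exact oracles and real arithmetic, and it may evaluate $f$ outside $Q$. Its constants are large, and we report no numerical experiments. We do not know whether the dependence on $M$ is optimal among algorithms with linear storage. It also remains open whether the same number of greedy calls, with linear work per call, can be combined with the $O(M)$ gradient evaluations of conditional gradient sliding.
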